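# Distributionally Robust Bayesian Optimization Below the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bayesian optimization looks for an action that performs well under the least favourable context distribution in an uncertainty set. When the learner has a simulator, the known regret bounds scale with the information gain of the joint action–context space, which is the cost of learning the whole objective. We show that the robust optimum can be polynomially cheaper. For the Matérn kernel with smoothness $\nu$, action dimension $D$ and context dimension $d$, we determine the minimax regret for all $\nu,D,d$, up to logarithmic factors. If $\nu\le2$ and $\max\{D,d\}\ge2\nu$, it is the regret of ordinary Bayesian optimization in dimension $\max\{D,d\}$, in place of $D+d$. For an arbitrary kernel on $m$ actions and $n$ contexts, $\tilde O(m/\Delta^2+n/\Delta^4)$ evaluations find a $\Delta$-optimal action. The standard bound is $\tilde O(mn/\Delta^2)$, and we show that the smaller of the two is optimal. The algorithm applies to every fixed uncertainty set, and the lower bounds hold for maximum mean discrepancy (MMD) balls.

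## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function from a limited number of noisy evaluations. In many design problems the function $f(x,c)$ depends on a context $c$ as well as on the action $x$. The context can be set freely in a simulator, but after deployment it follows a distribution that is known only approximately. Kirschner et al. (2020) formalized this as distributionally robust Bayesian optimization (DRBO), with objective $\max_x\inf_{Q\in\mathcal U}\mathbb E_{c\sim Q}f(x,c)$.

Their simulator guarantee is governed by the maximum information gain $\gamma_T$ of the kernel on pairs $(x,c)$, and they explain it by the cost of estimating $f$. On this view, each context variable is as expensive as one more action variable. We ask whether robustness has to cost this much.

Two observations suggest that it does not. First, one distribution $Q$ is enough to reject an action, so most of $f$ is irrelevant to the answer. Second, the right $Q$ is hard to find only when $f$ has a narrow, unexpected dip. All such dips draw on one norm budget, so few actions can have them. The obstacle is that a learner who overlooks a dip keeps paying for it and never sees the loss.

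We turn these observations into an algorithm and prove that it is optimal. For the Matérn kernel, the minimax regret is $\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$, where

$$\kappa=\max\{\kappa_0,\kappa_1\},\qquad \kappa_0=\max\Big\{\frac d\nu,\ \frac{2(D+d)}{2\nu+D}\Big\},\qquad \kappa_1=\min\Big\{\frac{D}{\min\{\nu,2\}},\ \frac{D+d}{\nu}\Big\}.\tag{1}$$

The rate $\sqrt{T\gamma_T}$ has the same form with $\bar\kappa=(D+d)/\nu$ in place of $\kappa$. We have $\kappa<\bar\kappa$ exactly when $\nu<2+2d/D$. Table 1 gives examples.

| Setting | Information gain bound | Minimax (this paper) |
|---|---|---|
| $\nu=1/2$, $D=d=2$ | $\Delta^{-10}$ | $\Delta^{-6}$ |
| $\nu=3/2$, $D=d=4$ | $\Delta^{-22/3}$ | $\Delta^{-14/3}$ |
| $\nu=5/2$, $D=d=3$ | $\Delta^{-22/5}$ | $\Delta^{-7/2}$ |
| Worst kernel, $m$ actions, $n$ contexts | $mn/\Delta^2$ | $\min\{mn,\ m+n/\Delta^2\}/\Delta^2$ |

*Table 1: Evaluations needed for robust simple regret $\Delta$, up to logarithmic factors.*

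### 1.1 Related Work

The information gain entered the analysis of BO with Srinivas et al. (2010). Regret $\tilde O(\sqrt{T\gamma_T})$ is achievable (Valko et al., 2013; Li and Scarlett, 2022). For ordinary maximization it is optimal, both for the Matérn kernel (Scarlett et al., 2017; Vakili et al., 2021) and much more generally (Ma and Scarlett, 2026).

Worst-case robust BO is due to Bogunovic et al. (2018), and the distributional version to Kirschner et al. (2020) and Nguyen et al. (2020). Later work treats other uncertainty sets and faster inner solvers (Tay et al., 2022; Husain et al., 2023; Micheli et al., 2025). Inatsu (2025) collects the bounds for general robustness measures, all of which involve the joint information gain. For adversarial perturbations of the input, Ma et al. (2026) obtain $\tilde O(\sqrt{T\gamma_T})$ by elimination, matching a lower bound of Cai and Scarlett (2021). In that model $f$ has no separate context coordinates, so the lower bound does not answer our question. Garivier et al. (2016) study maximin identification in a table without a shared norm constraint.

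The closest idea appears in Hu and Simchi-Levi (2026). They determine the regret of Sobolev-kernel reinforcement learning using the fact that many narrow bumps must share one norm. The same principle underlies our exponent $\kappa_0$. Their learner is shown the state and is judged by the rewards it collects. Ours must locate the relevant contexts itself, and is judged by a minimum that it does not observe.

Our algorithm borrows three devices. These are cutting planes at increasing precision (Agarwal et al., 2013), a perceptron-type regression update (Crammer et al., 2006), and random selection of one term of a telescoping sum (Rhee and Glynn, 2015).

**Contributions.** We give a regret bound for general kernels in which the joint space enters only at a coarse resolution (Theorem 2). Together with new lower bounds (Theorem 5), it yields the minimax regret for Matérn kernels (Theorem 3) and for finite domains (Theorem 4). We also show that the improvement is lost without adaptive sampling or without control of the context (Theorem 6).

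## 2 Problem Statement

Let $\mathcal X$ and $\mathcal C$ be compact sets of actions and contexts. Let $k$ be a continuous kernel on $\mathcal X\times\mathcal C$ with $k(z,z)\le1$, reproducing kernel Hilbert space (RKHS) $\mathcal H$, and feature map $\phi(z)=k(z,\cdot)$. We normalize the norm bound and the noise level to one. Thus $\|f\|_{\mathcal H}\le1$, and at step $t\le T$ the learner chooses $z_t=(x_t,c_t)$ and observes $f(z_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,1)$.

**Optimization objective.** The learner knows $T$ and a fixed, nonempty set $\mathcal U$ of distributions on $\mathcal C$. Define

$$V(x)=\inf_{Q\in\mathcal U}\mathbb E_{c\sim Q}f(x,c),\qquad V^*=\max_xV(x),\qquad R_T=\sum_{t=1}^T\big(V^*-V(x_t)\big).$$

The simple regret of a final recommendation $\hat x$ is $r_T=V^*-V(\hat x)$. We write $R_T^*(\mathcal U)$ and $r^*_T(\mathcal U)$ for the minimax expected regrets over the unit ball of $\mathcal H$. Recommending a uniformly random $x_t$ shows that $r_T^*\le R_T^*/T$. We therefore prove upper bounds for $R_T^*$ and lower bounds for $r_T^*$.

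**RKHS regression.** For a list $S=(z_1,\dots,z_n)$ and a resolution $\rho>0$, the posterior variance with noise variance $\rho^2$ is

$$\sigma_\rho(z\mid S)^2=\min_{a\in\mathbb R^n}\Big\|\phi(z)-\sum_la_l\phi(z_l)\Big\|^2+\rho^2|a|^2.\tag{2}$$

Call a sequence *$\rho$-uncertain* if each point has $\sigma_\rho>\rho$ given its predecessors. Let $G(\rho)$ be one plus the largest length of such a sequence in $\mathcal X\times\mathcal C$. Define $G_{\mathcal C}(\rho)$ in the same way for sequences that lie in a single slice $\{x\}\times\mathcal C$. These are eluder dimensions (Russo and Van Roy, 2013), and they play the role of the information gain at resolution $\rho$.

Fix a confidence parameter $L$. A *probe* of $(x,Q)$ at precision $\delta$ is the average of $\lceil4L/\delta^2\rceil$ evaluations at $x$, with contexts drawn independently from $Q$. A probe of $(x,c)$ uses the point mass at $c$, denoted $[c]$.

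A *$(\rho,\delta)$-sketch* on a set of pairs assigns to each pair $z$ a known vector $\psi(z)\in\mathcal H$ and a number $Y(z)$ such that

$$\|\phi(z)-\psi(z)\|\le\rho,\qquad|Y(z)-\langle f,\psi(z)\rangle|\le\delta.\tag{3}$$

Ridge regression produces sketches, by a standard argument that we recall in Appendix A.

**Lemma 1.** *Let $y_l$ be probes of the points $z_l$ of $S$ at precision $\delta$, with noise independent of $S$ and $z$. Suppose that $\sigma_\rho(z\mid S)\le\rho$, and let $a$ attain (2). Then $\psi(z)=\sum_la_l\phi(z_l)$ and $Y(z)=\sum_la_ly_l$ satisfy (3) with probability at least $1-2e^{-L}$.*

The *greedy sketch* of a finite set builds $S$ by adding points with $\sigma_\rho>\rho$, in a fixed order, until none remains. Its vectors $\psi(z)$ do not depend on the observations.

**Maximum mean discrepancy.** Let $k_M$ be a continuous kernel on $\mathcal C$ with $k_M(c,c)\le1$, and put $m_Q=\mathbb E_{c\sim Q}k_M(c,\cdot)$. The MMD ball with centre $P$ and radius $\epsilon>0$ is $\{Q:\|m_Q-m_P\|\le\epsilon\}$, with the RKHS norm of $k_M$. We call the ball Gaussian if $k_M$ is a Gaussian kernel.

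A set $\mathcal U$ is *$\alpha$-contaminating*, for $\alpha>0$, if every context has mass at least $\alpha$ under some $Q\in\mathcal U$. Every MMD ball has this property with $\alpha=\min\{1,\epsilon/2\}$, because it contains $(1-\alpha)P+\alpha[c]$. Total variation and Wasserstein balls are also contaminating, as is the set of all distributions.

## 3 Robust Optimization with Audits

We first give the algorithm and its guarantee for a general kernel. We then specialize to Matérn kernels and to finite domains.

### 3.1 General Kernels

In this section $\mathcal C$ is finite. Fix powers of two $\Delta$ and $\rho$ with $1/T\le\Delta<\rho\le1$. We assume that $\mathcal X$ is a union of $K$ *cells*. A cell is a cube in $\mathbb R^D$ on which, for every $c$, the map $x\mapsto\phi(x,c)$ is within distance $\Delta$ of an affine map. We allow $D=0$, in which case a cell is a point of volume one. Every finite $\mathcal X$ therefore qualifies with $K=|\mathcal X|$. Set

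$$L=3\log(2TK|\mathcal C|),\qquad b=3+8D^{3/2},\qquad J=\log_2(\rho/\Delta),$$

$$\rho_j=2^{-j}\rho,\qquad M_j=G_{\mathcal C}(\rho_j)+G_{\mathcal C}(\rho_{j-1}).$$

The learner keeps a convex *region* $A$ in each cell. A region is *live* while its volume is at least $\Delta^D$ times that of its cell. By John's (1948) theorem there is an affine bijection $\tau$ with $\tau(\mathbb B)\subseteq A\subseteq\tau(D\mathbb B)$, where $\mathbb B$ is the Euclidean unit ball. The *anchors* of $A$ are $x_0=\tau(0)$ and $x_i=\tau(\mathbf e_i/2)$ for $1\le i\le D$.

The learner uses sketches at levels $0,\dots,J$. Level $0$ is a *coarse sketch* that covers all live regions. For $j\ge1$, level $j$ is the greedy $(\rho_j,\delta)$-sketch of one slice at the current precision $\delta$, computed from fresh probes when requested. The learner also keeps a correction $g\in\mathcal H$. The prediction at level $j$ is

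$$p_j(z)=Y_j(z)+\langle g,\phi(z)-\psi_j(z)\rangle.$$

---

**Algorithm 1: Audited DRBO**

Set $g=0$. For each threshold $v=1,\ 1-\Delta,\ 1-2\Delta,\dots$:

1. Reset every region to its full cell, and set $(\psi_0,Y_0)=(\phi,0)$.
2. For $\delta=1,\frac12,\dots,2\Delta$:
   - (a) Let $S$ be empty.
   - (b) While some live region $A$ has an anchor $x$ and a context $c$ with $\sigma_\rho((x,c)\mid S)>\rho$, run Round$(A,v,\delta)$. If the round makes no cut, probe $(x,c)$ at precision $\delta/2$, append $(x,c)$ to $S$, and set the value aside.
   - (c) Use Lemma 1 and the values set aside to sketch all pairs of a live anchor and a context. Extend $\psi$ and $Y$ affinely in $x$ over each live region. This is the new coarse sketch.
3. While some region $A$ is live, run Round$(A,v,\Delta)$.

**Algorithm 2: Round$(A,v,\delta)$**

Let $x_0,\dots,x_D$ be the anchors of $A$ at the start of the round, and let $Z=\{x_0,\dots,x_D\}\times\mathcal C$.

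1. *Respond.* For each $i$, choose $Q_i\in\mathcal U$ that minimizes $\mathbb E_Q\,p_0(x_i,c)$ to within $\delta$.
2. *Screen.* For $\eta=1,\frac12,\dots,\delta$, probe every pair $(x_l,Q_i)$ at precision $\eta$. Let $h_i$ be the affine function whose value at $x_l$ is that probe. If $h_i(x_i)<v-b\eta$ for some $i$, cut $A$ to $A\cap\{h_i\ge v-b\eta\}$ and leave the loop.
3. *Audit.* Let $\eta$ be the last precision used. Select at most one level in $\{1,\dots,J\}$, choosing $j$ with probability $\pi_j=\delta^2/(\eta^2JM_j)$. If $j$ is selected, obtain the sketches of levels $j$ and $j-1$ on $Z$. Choose $z\in Z$ that maximizes $|s|$, where $s=p_j(z)-p_{j-1}(z)$, and update

$$g\leftarrow g+\frac{\operatorname{sign}(s)\,(|s|-3b\delta)_+}{(3b\rho_j)^2}\,\big(\psi_j(z)-\psi_{j-1}(z)\big).$$

---

The only optimization over $\mathcal U$ is the response step. For an MMD ball it is the convex program of Kirschner et al. (2020).

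**Theorem 2.** *For every kernel and every uncertainty set as above, Algorithm 1 satisfies*

$$\mathbb E R_T\le CL^5\Big(T\Delta+\frac{K+\Gamma}{\Delta}\Big),\qquad \Gamma=G(\rho)+\max_{0\le j\le J}\Big(\frac{\rho_j}{\Delta}\Big)^2G_{\mathcal C}(\rho_j),$$

*where $C$ depends only on $D$.*

The proof is in Appendix B.1, and it rests on three facts. A cut is valid however wrong the prediction is, because every $Q_i\in\mathcal U$ gives an upper bound on $V$. The regret of an anchor is at most $V^*-v$ plus multiples of the screening precision and of the prediction error on its slice. Finally, that error telescopes over the levels. A discrepancy of size $e$ at level $j$ lets an audit reduce $\|f-g\|^2$ by about $(e/\rho_j)^2$. Rare audits therefore control the accumulated error, although most slices are never inspected.

For comparison, elimination gives $\tilde O(T\Delta+G(\Delta)/\Delta)$ (Lemma 8), which corresponds to $\sqrt{T\gamma_T}$. In Theorem 2 the joint space is resolved only to $\rho$, which can be much larger than $\Delta$. The remaining costs of the actions and the contexts are added.

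### 3.2 Matérn Kernels

Let $\mathcal X=[0,1]^D$ and $\mathcal C=[0,1]^d$ with $D,d\ge1$. Let $k$ be the Matérn kernel on $\mathbb R^{D+d}$ with smoothness $\nu>0$. Constants may depend on $k$, $D$ and $d$, and tildes hide powers of $\log T$.

**Theorem 3.** *With $\kappa$ as in (1),*

$$\sup_{\mathcal U}R^*_T(\mathcal U)=\tilde\Theta\big(T^{\frac{1+\kappa}{2+\kappa}}\big),\qquad \sup_{\mathcal U}r^*_T(\mathcal U)=\tilde\Theta\big(T^{-\frac1{2+\kappa}}\big),$$

*whether the suprema range over all uncertainty sets or only over MMD balls. The same rates hold for an individual set $\mathcal U$ in each of these cases:*

1. *$\mathcal U$ is contaminating and $\kappa_0\ge\kappa_1$;*
2. *$\mathcal U$ is a Gaussian MMD ball and $1\le\nu\le2$.*

The upper bound is proved in Appendix B.2, and the lower bounds follow from Theorem 5. Case 1 covers all three Matérn rows of Table 1.

The second term of $\kappa_0$ lies between $d/\nu$ and $2$. Hence $\kappa=\max\{D,d\}/\nu$ whenever $\nu\le2$ and $\max\{D,d\}\ge2\nu$. If also $d\le D$, the regret is $\tilde O(T^{(\nu+D)/(2\nu+D)})$, which is the optimal rate for maximizing $f(\cdot,c)$ at one known context. In this regime, robustness to an arbitrary uncertainty set costs only logarithmic factors.

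### 3.3 Finite Domains

Kirschner et al. (2020) state their problem for finite sets. Here we can determine the worst case over all kernels.

**Theorem 4.** *Let $|\mathcal X|=m\ge2$ and $|\mathcal C|=n$, and put*

$$\bar R=\min\big\{T,\ \sqrt{mnT},\ \sqrt{mT}+n^{1/4}T^{3/4}\big\}.$$

*For every kernel and every $\mathcal U$, we have $R_T^*(\mathcal U)=O(\bar R\log^5(2Tmn))$. There is a kernel for which $Tr^*_T(\mathcal U)=\Omega(\alpha\bar R)$ for every $\alpha$-contaminating $\mathcal U$. The constants are absolute.*

The proof is in Appendix B.4. At constant accuracy, $\tilde O(m+n)$ evaluations find a robust action for any kernel. Finding the largest entry of $f$ can take order $mn$.

## 4 Lower Bounds

We return to the Matérn setting. Constants in statements about an individual set $\mathcal U$ may depend on that set.

**Theorem 5.**

- (a) *If $\mathcal U$ is contaminating, then $r_T^*(\mathcal U)=\Omega(T^{-1/(2+\kappa_0)})$.*
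- (b) *If $\mathcal U$ is a Gaussian MMD ball and $\nu\ge1$, then $r_T^*(\mathcal U)=\Omega(T^{-1/(2+D/\nu)})$.*
- (c) *For every large $T$ there is an MMD ball with $r_T^*(\mathcal U)=\Omega(T^{-1/(2+\kappa_1)})$, with a constant independent of $T$.*

In (a), all candidate actions but one have a dip at an unknown context, and the learner must find the exception. In (b), the worst-case distribution is forced to place mass near a corner, where a single bump raises the robust value. In (c), the uncertainty set makes nearby actions face distant worst-case contexts. This explains why smoothness beyond $\nu=2$ stops helping in the first term of $\kappa_1$.

The next result shows that the joint exponent $\bar\kappa$ returns if either of two abilities is removed.

**Theorem 6.** *The minimax simple regret is $\Omega(T^{-1/(2+\bar\kappa)})$ in both of these situations.*

- (a) *$\mathcal U$ is contaminating, and the queries are chosen before any value is observed.*
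- (b) *$\mathcal U$ is a Gaussian MMD ball, $\nu\ge1$, and each $c_t$ is drawn uniformly from $\mathcal C$ after the learner adaptively chooses $x_t$.*

In ordinary BO, a fixed design attains the minimax simple regret up to logarithms. By (a), this fails for robust BO whenever $\kappa<\bar\kappa$. By (b), a simulator is then also polynomially more useful than an environment whose contexts cover the space perfectly. Both theorems are proved in Appendix B.3.

## 5 Conclusion

We determined the minimax regret of DRBO with a simulator, for Matérn kernels and for finite domains. It is often polynomially smaller than the cost of learning the objective. The gain comes from rejecting actions with single distributions and searching for overlooked contexts only rarely.

Our bounds hold in expectation and concern a fixed uncertainty set. They do not cover sets that change with time. For $\nu>2$, the MMD ball in Theorem 5(c) uses a kernel constructed for the given horizon. For an individual contaminating set outside the two cases of Theorem 3, we know that the exponent lies between $\kappa_0$ and $\kappa$, but its exact value remains open.

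## References

- Agarwal, A., Foster, D., Hsu, D., Kakade, S., and Rakhlin, A. (2013). Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*
- Bogunovic, I., Scarlett, J., Jegelka, S., and Cevher, V. (2018). Adversarially robust optimization with Gaussian processes. *NeurIPS.*
- Cai, X. and Scarlett, J. (2021). On lower bounds for standard and robust Gaussian process bandit optimization. *ICML.*
- Crammer, K., Dekel, O., Keshet, J., Shalev-Shwartz, S., and Singer, Y. (2006). Online passive-aggressive algorithms. *JMLR.*
- Garivier, A., Kaufmann, E., and Koolen, W. (2016). Maximin action identification: a new bandit framework for games. *COLT.*
- Hu, H. and Simchi-Levi, D. (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- Husain, H., Nguyen, V., and van den Hengel, A. (2023). Distributionally robust Bayesian optimization with φ-divergences. *NeurIPS.*
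- Inatsu, Y. (2025). Bayesian optimization of robustness measures under input uncertainty. arXiv:2504.03172.
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume.*
- Kirschner, J., Bogunovic, I., Jegelka, S., and Krause, A. (2020). Distributionally robust Bayesian optimization. *AISTATS.*
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS.*
- Ma, C., Chen, K., and Scarlett, J. (2026). Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Micheli, F., Balta, E., Tsiamis, A., and Lygeros, J. (2025). Wasserstein distributionally robust Bayesian optimization with continuous context. *AISTATS.*
- Nguyen, T., Gupta, S., Ha, H., Rana, S., and Venkatesh, S. (2020). Distributionally robust Bayesian quadrature optimization. *AISTATS.*
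- Rhee, C. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS.*
- Scarlett, J., Bogunovic, I., and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT.*
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML.*
- Sriperumbudur, B., Gretton, A., Fukumizu, K., Schölkopf, B., and Lanckriet, G. (2010). Hilbert space embeddings and metrics on probability measures. *JMLR.*
- Tay, S., Foo, C., Urano, D., Leong, R., and Low, B. (2022). Efficient distributionally robust Bayesian optimization with worst-case sensitivity. *ICML.*
- Vakili, S., Khezeli, K., and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS.*
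- Valko, M., Korda, N., Munos, R., Flaounas, I., and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI.*
- Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

## Appendix A: RKHS Regression

**Proof of Lemma 1.** Since $|f|\le1$, one evaluation at a random context is sub-Gaussian with variance proxy $2$. The error of a probe at precision $\delta$ therefore has proxy at most $\delta^2/(2L)$. By (2), $\|\phi(z)-\psi(z)\|\le\rho$ and $|a|\le1$. Hence $Y(z)-\langle f,\psi(z)\rangle$ also has proxy at most $\delta^2/(2L)$, and the claim follows. The same tail bound holds for a single probe of $(x,Q)$. ∎

By (2), $\sigma_\rho(z\mid S)\le\rho$ for $z\in S$, so uncertain sequences have no repetitions. Also $\sigma_\rho\le1$, so $G(1)=1$.

**Lemma 7.** *For the Matérn kernel, $\phi$ is Hölder continuous, and*

$$K=\tilde O(\Delta^{-D/\min\{\nu,2\}}),\qquad G(\rho)=O\big(\rho^{-(D+d)/\nu}\log\tfrac2\rho\big),\qquad G_{\mathcal C}(\rho)=O\big(\rho^{-d/\nu}\log\tfrac2\rho\big).$$

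*Proof.* The spectral measure $\mu$ of $k$ has density $O((1+|\omega|^2)^{-\nu-(D+d)/2})$. The map $\phi(z)\mapsto e^{i\omega\cdot z}$ embeds $\mathcal H$ isometrically in $L^2(\mu)$, viewed as a real Hilbert space.

On a cube of side $w\le1/2$, replace $e^{i\omega\cdot z}$ by its degree-$q$ Taylor polynomial in $z$ if $|\omega|\le1/w$, and by zero otherwise. Then project onto $\mathcal H$. This gives an $\mathcal H$-valued polynomial whose squared distance from $\phi(z)$ is

$$O\Big(\int\min\{1,w|\omega|\}^{2q+2}\,d\mu\Big).$$

The distance is thus $O(w^\nu)$ if $q+1>\nu$, and $O(w^{q+1}\sqrt{\log(1/w)})$ otherwise. Taking $q=0$ gives Hölder continuity, and $q=1$ gives the bound on $K$.

Now take $q=\lceil\nu\rceil$ and $w$ a small multiple of $\rho^{1/\nu}$. On each cube, $\phi$ is within $\rho/2$ of a subspace of dimension $p=O(1)$. The points of an uncertain sequence that lie in one cube again form an uncertain sequence. If there are $n$ of them, their Gram matrix $\mathbf K$ satisfies $\det(I+\mathbf K/\rho^2)\ge2^n$.

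Orthogonal projection splits $\mathbf K$ into two positive semidefinite parts. One has rank at most $p$ and trace at most $n$. The other has trace at most $n\rho^2/4$. Therefore

$$n\log2\le p\log(1+n/\rho^2)+n/4,$$

so $n=O(\log(2/\rho))$. The domain is covered by $O(w^{-D-d})$ cubes, and a slice by $O(w^{-d})$. ∎

For completeness we also record the elimination bound, following Li and Scarlett (2022) and Ma et al. (2026).

**Lemma 8.** *Let $\mathcal X$ and $\mathcal C$ be finite, let $L=3\log(2T|\mathcal X||\mathcal C|)$, and let $\Delta\in[1/T,1]$ be a power of two. Then $R_T^*(\mathcal U)=O(T\Delta+LG(\Delta)/\Delta)$.*

*Proof.* For $\delta=1,\frac12,\dots,\Delta$, compute the greedy $(\Delta,\delta)$-sketch of all pairs whose action survives. Outside an event of probability $O(1/T)$, we have $|Y-f|\le2\delta$ in every phase. Discard the actions whose robust value under $Y$ is more than $4\delta$ below the best. An optimal action survives, and all survivors have regret at most $8\delta$. Phase $\delta$ therefore costs $O(LG(\Delta)/\delta)$. After the last phase, play any survivor. ∎

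## Appendix B: Proofs

### B.1 Proof of Theorem 2

Constants depend only on $D$. Note that $J\le\log_2(1/\Delta)\le L$. We count the probe in step 2(b) as part of the preceding round. For the analysis we let the algorithm complete $T$ rounds, which include its first $T$ evaluations.

**Accuracy.** A *failure* is a screening probe whose error exceeds its precision, or an application of Lemma 1 that violates (3). The lemma applies to audits because their designs are fixed given the anchors. It applies in step 2(c) because the values set aside influence nothing before that step, so $S$ and the final anchors are independent of their noise.

Every threshold uses at least one round. There are thus $O(TK|\mathcal C|\log(2T))$ possible failures, and their total probability is $O(1/T)$. They contribute $O(1)$ to $\mathbb ER_T$. Call a round *clean* if no failure has occurred by the end of its screening step.

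Put $\Lambda=1+4D^{3/2}$, so that $b=2\Lambda+1$. Since $A\subseteq\tau(D\mathbb B)$, every $x\in A$ is an affine combination $\sum_i\lambda_ix_i$ of the anchors with $\sum_i|\lambda_i|\le\Lambda$. The cell property gives

$$\Big\|\phi(x,c)-\sum_i\lambda_i\phi(x_i,c)\Big\|\le(1+\Lambda)\Delta.\tag{4}$$

Regions only shrink while the threshold is fixed. Hence, in a clean round at precision $\delta$, the coarse sketch is a $(b\rho,b\delta)$-sketch on $A\times\mathcal C$. For $\delta=1$ this holds because $|f|\le1$.

**Cuts.** In a clean round, (4) gives $|h_i(x)-\mathbb E_{Q_i}f(x,c)|\le b\eta$ on $A$. A removed point therefore has $V(x)\le\mathbb E_{Q_i}f(x,c)<v$.

On each cell, $V$ is within $\Delta$ of an infimum of affine functions, which is concave. If $x^*$ is optimal and $x$ is in the same cell, it follows that

$$V\big((1-\Delta)x^*+\Delta x\big)\ge(1-\Delta)V^*+\Delta V(x)-2\Delta\ge V^*-4\Delta.$$

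These points fill a fraction $\Delta^D$ of the cell. So a threshold $v\le V^*-4\Delta$ is never left before a failure, and every clean round has

$$v>V^*-5\Delta.\tag{5}$$

A cut removes the whole set $\{h_i\le h_i(x_i)\}$. For $D\ge1$, this includes half of the translate of $\tau(\mathbb B/2)$ centred at $x_i$, and that translate lies in $A$. A cut thus removes a fraction at least $\frac12(2D)^{-D}$ of the volume. For $D=0$ it removes the region. Each cell is therefore cut $O(L)$ times per threshold.

From now on, $\eta$ denotes the last screening precision of a round. A round with $\eta>\Delta$ either makes a cut or extends $S$, and $S$ is $\rho$-uncertain. Hence, for each threshold,

$$\#\{\text{rounds with }\eta>\Delta\}=O\big(L(K+G(\rho))\big).\tag{6}$$

**Audits.** Consider a clean round, with $g$ taken at its start. Define

$$u_j(z)=\psi_j(z)-\psi_{j-1}(z),\qquad e_j=\Big(\max_{z\in Z}|\langle f-g,u_j(z)\rangle|-6b\delta\Big)_+,\qquad W=\sum_{j=1}^Je_j.$$

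These quantities are determined before the audit level is drawn, because the vectors of a greedy sketch do not depend on observations. We have $\|u_j(z)\|\le3b\rho_j$.

Suppose that level $j$ is selected and the audit has no failure. Then $p_j(z)-p_{j-1}(z)$ is within $3b\delta$ of $\langle f-g,u_j(z)\rangle$ for all $z\in Z$. At the chosen $z$, the number $s'=\operatorname{sign}(s)(|s|-3b\delta)_+$ therefore satisfies

$$|s'|\ge e_j,\qquad s'\langle f-g,u_j(z)\rangle\ge s'^2.$$

The update decreases $\|f-g\|^2$ by

$$\frac{2s'\langle f-g,u_j(z)\rangle}{(3b\rho_j)^2}-\frac{s'^2\|u_j(z)\|^2}{(3b\rho_j)^4}\ \ge\ \frac{e_j^2}{(3b\rho_j)^2}.$$

This applies to every clean round except possibly the last. In particular, $\|f-g\|\le1$ at the start of every clean round. In the last clean round, $e_j^2/(3b\rho_j)^2\le\|f-g\|^2$ by Cauchy–Schwarz.

On every sample path, the sum of $e_j^2/(3b\rho_j)^2$ over clean rounds and their selected levels is thus at most one. Averaging over the selections gives

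$$\mathbb E\sum_{\text{clean}}\ \sum_{j=1}^J\frac{\pi_je_j^2}{(3b\rho_j)^2}\le1.$$

The definition of $\Gamma$ gives $M_j\rho_j^2\le2\Gamma\Delta^2\le2\Gamma\delta^2$. Hence $\pi_j/\rho_j^2\ge1/(2J\Gamma\eta^2)$. Since $W^2\le J\sum_je_j^2$, we obtain

$$\mathbb E\sum_{\text{clean}}\frac{W^2}{\eta^2}\le18b^2J^2\Gamma.\tag{7}$$

**Regret of one evaluation.** For $z\in Z$,

$$f(z)-p_0(z)=\sum_{j=1}^J\langle f-g,u_j(z)\rangle+\langle f-g,\phi(z)-\psi_J(z)\rangle+\big(\langle f,\psi_0(z)\rangle-Y_0(z)\big).$$

Since $\rho_J=\Delta\le\delta$, a clean round has

$$\mathrm{err}:=\max_Z|f-p_0|\le W+(6bJ+1+b)\delta.$$

If $\eta<1$, no cut was made at precision $2\eta$, so $\mathbb E_{Q_i}f(x_i,c)\ge v-2(b+1)\eta$ for all $i$. For $\eta=1$ the same inequality follows from $|f|\le1$ and $v\le1$. The choice of $Q_i$ gives

$$V(x_i)\ge\mathbb E_{Q_i}f(x_i,c)-\delta-2\,\mathrm{err}.$$

All evaluations of the round are at its anchors, and $\delta\le\eta$. For a constant $C_0$, each of them therefore has regret at most

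$$V^*-v+C_0L\eta+2W.\tag{8}$$

**Summation.** Let $N$ be the number of evaluations in a round. Screening uses $O(L/\eta^2)$ evaluations. So does the probe in step 2(b), which occurs only when $\eta=\delta$. An audit at level $j$ uses $O(LM_j/\delta^2)$ evaluations and has probability $\pi_j$. Conditionally on the history up to the end of screening, the expectation of $N$ is thus $O(L/\eta^2)$.

We use $2W\le\Delta+W^2/\Delta$ in (8), and apply (5) to the rounds with $\eta=\Delta$. This gives

$$\mathbb ER_T\le O(LT\Delta)+O(L)\,\mathbb E\sum_{\text{clean}}\Big[\frac{W^2}{\Delta\eta^2}+\mathbf 1\{\eta>\Delta\}\frac{(C_0L\eta+V^*-v)_+}{\eta^2}\Big].$$

By (7), the first term in brackets contributes $O(L^3\Gamma/\Delta)$ in total.

Consider the second term. By (5), at most six thresholds have $v\le V^*+\Delta$, and for them the term is $O(L/\Delta)$. For any other threshold, maximizing over $\eta$ bounds it by $(C_0L)^2/(4(v-V^*))$. The thresholds are spaced by $\Delta$, so these bounds sum to $O(L^3/\Delta)$. Multiplying by (6) and by the leading factor $O(L)$ gives $O(L^5(K+G(\rho))/\Delta)$. ∎

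### B.2 Proof of the Upper Bound in Theorem 3

By Lemma 7, we can round contexts to a grid of $T^{O(1)}$ points so that $\phi$ moves by at most $1/T$. Replace $\mathcal U$ by its image under rounding. This changes $V$ by at most $1/T$ and the regret by at most $2$. Choose a power of two $\Delta\asymp T^{-1/(2+\kappa)}$.

If $\kappa=\bar\kappa$, round the actions as well and apply Lemmas 7 and 8.

Otherwise $\kappa_1=D/\min\{\nu,2\}$, so $K=\tilde O(\Delta^{-\kappa_1})$. Choose $\rho\asymp\Delta^{2\nu/(2\nu+D)}$. Lemma 7 gives $G(\rho)=\tilde O(\Delta^{-2(D+d)/(2\nu+D)})$.

The function $s\mapsto(s/\Delta)^2s^{-d/\nu}$ is monotone. It equals $\Delta^{-d/\nu}$ at $s=\Delta$, and has order $\Delta^{-2(D+d)/(2\nu+D)}$ at $s=\rho$. Hence $\Gamma=\tilde O(\Delta^{-\kappa_0})$, and Theorem 2 gives

$$\mathbb ER_T=\tilde O\big(T\Delta+\Delta^{-1-\kappa}\big)=\tilde O\big(T^{\frac{1+\kappa}{2+\kappa}}\big).\qquad∎$$

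### B.3 Proofs of Theorems 5 and 6

We use two testing lemmas. In both, $X_1,\dots,X_M$ are disjoint sets of actions, $M\ge2$, and $\mathbb P_i$ is the law of the interaction under $f_i$. The first is the usual argument of Scarlett et al. (2017).

**Lemma 9.** *Let $f_i=f_0+u_i$. If $\mathbb E_0\sum_{t\le T}\sum_iu_i(z_t)^2\le M/4$, then $\mathbb P_i(\hat x\notin X_i)\ge1/4$ for some $i$.*

*Proof.* The average of $\mathbb P_0(\hat x\notin X_i)$ over $i$ is at least $1/2$. The average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac12\mathbb E_0\sum_tu_i(z_t)^2$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. ∎

**Lemma 10.** *Let the functions $u_{ij}$, for $i\le M$ and $j\le N$, satisfy $\sum_ju_{ij}(x,c)^2\le\Delta^2\mathbf 1\{x\in E_i\}$, where each action lies in at most $m_0$ of the sets $E_i$. Given a background function $\beta$ and indices $j_1,\dots,j_M$, put*

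$$f_0=\beta-\sum_lu_{lj_l},\qquad f_i=f_0+u_{ij_i}.$$

*If $T\le MN/(128m_0\Delta^2)$, then $\mathbb P_i(\hat x\notin X_i)\ge1/4$ for some $i$ and some choice of indices.*

*Proof.* Draw the indices independently and uniformly. Let $n=\lfloor N/(16\Delta^2)\rfloor$. Let $F_i$ be the event that $\hat x\notin X_i$ and at most $n$ queries have their action in $E_i$. At most $m_0T/(n+1)$ sets receive more than $n$ queries, so

$$\frac1M\sum_i\mathbb P_0(F_i)\ge1-\frac1M-\frac{m_0T}{M(n+1)}\ge\frac38.$$

Fix $i$, and stop the learner just before it observes its $(n+1)$-th value in $E_i$. The stopped interaction determines $F_i$. Its law under $f_i$ does not depend on $j_i$.

For the stopped laws, $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)=\frac12\mathbb E_i\sum_tu_{ij_i}(z_t)^2$. Its average over $j_i$ is therefore at most $n\Delta^2/(2N)\le1/32$. The average total variation distance is at most $1/8$, so the average of $\mathbb P_i(F_i)$ is at least $1/4$. ∎

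**Bumps.** In each dimension fix a smooth $\chi$ with values in $[0,1]$ that equals one on $\{|y|_\infty\le\frac12\}$ and is supported in $\{|y|_\infty<1\}$. For a height $\Delta$ and a width $w\le1$, write

$$u_{x',c'}(x,c)=\Delta\,\chi\Big(\frac{x-x'}w\Big)\chi\Big(\frac{c-c'}w\Big).$$

Separation is measured in the maximum norm. A sum of $M$ bumps with $w$-separated centres has RKHS norm

$$O\big(\Delta\sqrt M\,w^{-\nu}\big).\tag{9}$$

Indeed, the supports have bounded overlap, so the Sobolev norm of integer order $q$ is $O(\Delta\sqrt Mw^{(D+d)/2-q})$. Interpolation extends this to $q=\nu+(D+d)/2$. That Sobolev norm is equivalent to the Matérn norm on $\mathbb R^{D+d}$ (Wendland, 2005), and restriction to the cube does not increase the latter. The bound also holds for any other fixed smooth, compactly supported shape.

**Proof of Theorem 5(a).** Let $q\ge2$ be even with $qw\le1$. Take a cube of side $qw$ in $\mathcal X$, with centre $\bar x$. Tile it by $M=q^D$ cubes of side $w$, with interiors $X_i$ and centres $x_i$. Choose $N\asymp w^{-d}$ contexts $c_j$ that are $2w$-separated. The functions $u_{ij}=u_{x_i,c_j}$ satisfy the hypothesis of Lemma 10 with $m_0=2^D$.

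We use the background to rule out the other actions. Extend the tiling to the concentric cube of side $2qw$. Let $\zeta$ be smooth with values in $[0,1]$, equal to one on $\{1\le|y|_\infty\le2\}$, and supported in $\{\frac12<|y|_\infty<4\}$. With $s_l=2^lqw$, put

$$\beta(x,c)=-\sum_{x'}u_{x',0}(x,c)-\Delta\sum_{l\ge0:\ s_l\le1}\zeta\Big(\frac{x-\bar x}{s_l}\Big)\chi\Big(\frac c{s_l}\Big),$$

where $x'$ ranges over the centres of the added tiles.

By (9) and a geometric series, $\|f_i\|=O(\Delta q^{D/2}w^{-\nu})$. We take $\Delta$ to be a small multiple of $q^{-D/2}w^\nu$, so that $\|f_i\|\le1$.

We have $f_i\le0$ and $f_i(x_i,\cdot)=0$. Every $x\notin X_i$ has a context with $f_i(x,c)\le-\Delta$. Hence $V^*=0$, and $V\le-\alpha\Delta$ outside $X_i$. Lemma 10 gives simple regret at least $\alpha\Delta/4$ whenever $T$ is at most a small multiple of $q^Dw^{-d}\Delta^{-2}$.

For $q=2$, this quantity has order $\Delta^{-2-d/\nu}$. For $w=1/q$, it has order $\Delta^{-2-2(D+d)/(2\nu+D)}$. Solving for $\Delta$ proves the claim. ∎

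**Proof of Theorem 6(a).** Use the same construction with $q=2$, so that $w\asymp\Delta^{1/\nu}$. Put all $2^D$ candidate dips at one context $\bar c$. The differences $f_i-f_0$ are then supported in a box of side $3w$ around $(\bar x,\bar c)$.

The domain contains $\Omega(w^{-D-d})$ disjoint boxes of this size, and the law of the queries does not depend on $f$. We can therefore choose $(\bar x,\bar c)$ so that its box receives $O(Tw^{D+d})$ queries in expectation. Lemma 9 applies when $T$ is a small multiple of $\Delta^{-2-\bar\kappa}$. ∎

**Proof of Theorems 5(b) and 6(b).** We first construct a smooth function $h$ on $\mathcal C$ and constants $a\in(0,1]$ and $C_1$ such that, for small $t>0$ and all $Q\in\mathcal U$,

$$\mathbb E_Qh\le\min_{Q'\in\mathcal U}\mathbb E_{Q'}h+t\quad\Longrightarrow\quad Q(|c|_\infty\le C_1t)\ge a.\tag{10}$$

If $[0]\in\mathcal U$, take $h(c)=|c|_1$, which is linear on $\mathcal C$, and use Markov's inequality.

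Otherwise, choose a finitely supported distribution at MMD distance less than $\epsilon$ from $P$. Move along the segment from it to $[0]$ until the distance equals $\epsilon$, and call the result $Q_0$. It has finite support and mass $a_0>0$ at the origin. Choose a smooth $h_0\ge0$ on $\mathcal C$ that vanishes on the support of $Q_0$ and equals $|c|_1$ on a relatively open neighbourhood $\mathcal O$ of the origin.

Put $h=h_0-(m_{Q_0}-m_P)$. For $Q\in\mathcal U$, expanding $\|m_Q-m_P\|^2\le\|m_{Q_0}-m_P\|^2$ gives

$$\mathbb E_Qh-\mathbb E_{Q_0}h\ge\mathbb E_Qh_0+\tfrac12\|m_Q-m_{Q_0}\|^2.$$

In particular $Q_0$ is a minimizer. The Gaussian MMD metrizes weak convergence on a compact set (Sriperumbudur et al., 2010). For small $t$, the premise of (10) therefore implies $Q(\mathcal O)\ge a_0/2$. It also implies $Q(h_0>4t/a_0)\le a_0/4$. This proves (10) with $a=a_0/4$.

Let $f_0(x,c)=\theta h(c)$, with a constant $\theta>0$ such that $\|f_0\|\le1/2$. Its robust value is a constant $V_0$. Let $w=C_2\Delta^{1/\nu}$. Since $\nu\ge1$, we can choose $C_2$ so that one bump has norm at most $1/2$ and $w/2\ge C_1\Delta/\theta$.

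Take $M\asymp w^{-D}$ actions $x_i$ that are $2w$-separated. Put $u_i=u_{x_i,0}$ and $X_i=\{x:|x-x_i|_\infty<w\}$. Under $f_i=f_0+u_i$, we have $V=V_0$ outside $X_i$. By (10), each $Q\in\mathcal U$ satisfies $\mathbb E_Qf_0(x_i,c)\ge V_0+\Delta$ or $\mathbb E_Qu_i(x_i,c)\ge a\Delta$. So $V(x_i)\ge V_0+a\Delta$.

Since $\sum_iu_i^2\le\Delta^2$, Lemma 9 applies when $T$ is a small multiple of $\Delta^{-2-D/\nu}$. This proves Theorem 5(b).

If $c_t$ is uniform and drawn after $x_t$, then $\mathbb E_0\sum_iu_i(z_t)^2\le\Delta^2w^d$. The lemma then applies when $T$ is a small multiple of $\Delta^{-2-\bar\kappa}$. This proves Theorem 6(b). ∎

**Proof of Theorem 5(c).** It suffices to use a ball of radius zero and a finite family of objectives. As the radius decreases to zero, the weakly compact balls decrease to the ball of radius zero. The robust values then increase pointwise to their limits, and uniformly by Dini's theorem. A small positive radius thus preserves half of every gap below.

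Choose $w\asymp\Delta^{1/\nu}$ so that one bump has norm at most $1/2$.

If $\nu\le2$, take $\mathcal U=\{[0]\}$, which is a Gaussian ball of radius zero. Take $f_0=0$, with $u_i$ and $X_i$ as in the preceding proof. Lemma 9 gives the exponent $D/\nu=\kappa_1$.

Now let $\nu>2$. Fix distinct contexts $\bar c_0,\dots,\bar c_{D+1}$ in $[0,\frac18]^d$. Choose a smooth $f_0$ that vanishes for $|c|_\infty\ge\frac14$ and satisfies

$$f_0(x,\bar c_0)=\theta|x|^2,\qquad f_0(x,\bar c_l)=\theta(|x|^2-4Dx^{(l)}),\qquad f_0(x,\bar c_{D+1})=\theta(|x|^2+2D).$$

Here $1\le l\le D$, $x^{(l)}$ is the $l$-th coordinate, and the constant $\theta>0$ ensures $\|f_0\|\le1/2$.

For $y\in\mathcal X$, let $P_y$ put mass $y^{(l)}/(2D)$ on $\bar c_l$, mass $|y|^2/(2D)$ on $\bar c_{D+1}$, and the rest on $\bar c_0$. Then

$$\mathbb E_{P_y}f_0(x,c)=\theta|x-y|^2.$$

Let $\ell$ be the smallest reciprocal of an integer with

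$$\ell\ge\max\big\{2\sqrt{\Delta/\theta},\ 3w(4w)^{d/D}\big\}.$$

For small $\Delta$ we have $\ell\le w\le\frac14$, because $\nu>2$. Partition $\mathcal X$ into $M=\ell^{-D}\asymp\Delta^{-\kappa_1}$ cubes $X_i$ with centres $x_i$.

Colour the cubes periodically, with period $\lceil2w/\ell\rceil$ in each coordinate. There are at most $(3w/\ell)^D\le(4w)^{-d}$ colours. We can therefore assign to the colours $2w$-separated contexts in $[\frac12,1]^d$. Let $c_i$ be the context of cube $i$. The bumps $u_i=u_{x_i,c_i}$ have disjoint supports and vanish at all the contexts $\bar c_l$.

Let $\mathcal Y$ be a finite set that contains, inside each $X_i$, a Euclidean $\sqrt{\Delta/(2\theta)}$-net of $X_i$. For $y\in\mathcal Y\cap X_i$, choose a context $c(y)\in[\frac12,1]^d$ within $w/2$ of $c_i$, with all the $c(y)$ distinct. Define

$$Q_y=\tfrac12P_y+\tfrac12[c(y)],\qquad\mathcal U=\operatorname{conv}\{Q_y:y\in\mathcal Y\}.$$

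Under $f_i=f_0+u_i$,

$$V(x)=\tfrac12\min_{y\in\mathcal Y}\big(\theta|x-y|^2+u_i(x,c(y))\big).$$

At $x=x_i$, each $y\in X_i$ gives $u_i(x_i,c(y))=\Delta$. Every other $y$ gives $\theta|x_i-y|^2\ge\theta\ell^2/4\ge\Delta$. So $V(x_i)\ge\Delta/2$.

For $x\in X_l$ with $l\ne i$, take a nearest net point $y\in X_l$. Then $u_l(x,c(y))=\Delta$, so $u_i(x,c(y))=0$ by disjointness. Hence $V(x)\le\Delta/4$. Lemma 9 now gives simple regret $\Omega(\Delta)$ when $T$ is a small multiple of $\Delta^{-2-\kappa_1}$.

It remains to show that $\mathcal U$ is an MMD ball of radius zero. Each $Q_y$ has an atom that no other one has. Hence $\mathcal U$ consists of all probability measures in the affine hull of the $Q_y$.

This set is defined by finitely many equations $\mathbb E_Qg_l=0$ with continuous functions $g_l$. One of them is the distance to the finite union of the supports. The others extend the linear equations that the weights on that union must satisfy. With $k_M(c,c')$ a small multiple of $\sum_lg_l(c)g_l(c')$, the set $\mathcal U$ is the ball of radius zero around any $Q_y$. ∎

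### B.4 Proof of Theorem 4

**Upper bound.** We always have $R_T\le2T$. Since $G(\Delta)\le mn+1$, Lemma 8 gives the term $\sqrt{mnT}$.

For the third term, apply Theorem 2 with $D=0$, $K=m$ and $\rho=1$. Then $\Gamma\le1+(n+1)/\Delta^2$, and

$$\mathbb ER_T=O\big(L^5(T\Delta+m/\Delta+n/\Delta^3)\big).$$

Let $\Delta$ be the smallest power of two that is at least $\max\{\sqrt{m/T},(n/T)^{1/4}\}$. If this exceeds $1/2$, the bound $2T$ suffices.

**Lower bound.** Label the actions $1,\dots,m$ and the contexts $1,\dots,n$. Take

$$k(z,z')=\tfrac13\big(1+\mathbf 1\{x=x'\}+\mathbf 1\{z=z'\}\big).$$

A function $a+e(x)+u(x,c)$ has squared norm at most $3(a^2+|e|^2+|u|^2)$.

First apply Lemma 9 with $f_0=0$, $X_i=\{i\}$, $u_i=\Delta\mathbf 1\{x=i\}$ and $\Delta=\frac12\min\{1,\sqrt{m/T}\}$. This gives

$$r_T^*=\Omega\big(\min\{1,\sqrt{m/T}\}\big).$$

Next let $\Delta$ be a small absolute multiple of $\min\{1,\sqrt{mn/T},(n/T)^{1/4}\}$, and put $M=\min\{m,\lfloor1/(9\Delta^2)\rfloor\}$. Then $M\ge2$ and $T\le Mn/(128\Delta^2)$. Apply Lemma 10 with $N=n$, $X_i=E_i=\{i\}$, $m_0=1$, and

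$$\beta=-\Delta+\Delta\mathbf 1\{x\le M\},\qquad u_{ij}=\Delta\mathbf 1\{(x,c)=(i,j)\}.$$

We have $\|f_i\|^2\le3(1+2M)\Delta^2\le1$. Action $i$ has robust value zero, and every other action has robust value at most $-\alpha\Delta$. Hence $r^*_T\ge\alpha\Delta/4$.

The larger of the two lower bounds is $\Omega(\alpha\bar R/T)$. ∎
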